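# A SHORT PROOF OF THE LOGARITHMIC REGRET BOUND FOR DEVICE-ORIENTED CONTEXTUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mobile device that sends video to a cloud recognition service has to learn which transmission setting suits each level of wireless contention and cloud congestion. Atan, Tekin, van der Schaar and Andreopoulos gave a bandit algorithm for this task. They bounded its regret logarithmically, for finitely many contexts and settings, stationary rewards in $[0,1]$, and exploration tuned to the minimum suboptimality gap. Their argument uses three lemmas and omits the details of its concentration step, in which the sample sizes are random. We give a complete proof for the same algorithm under the same conditions, with slightly smaller constants. It consists of one application of Hoeffding's inequality and one counting inequality. The idea is to compare two sample means directly, without asking that either be accurate. The error probability is then small enough to be summed over all possible sample sizes.

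***Index Terms***— multi-armed bandits, contextual learning, forced exploration, regret, Hoeffding's inequality

## 1. INTRODUCTION

In the system studied by Atan *et al.* [1], a device repeatedly sends video over a wireless network to a server that recognizes faces or objects. Before each attempt, the device observes a contention level from a finite set $\mathcal T$ and a congestion level from a finite set $\mathcal G$. It picks one of $N$ transmission settings and is rewarded if recognition succeeds. The success rates are unknown and depend on both levels.

At time $k$, their algorithm explores if some setting has been tried fewer than $c(k)$ times under the current conditions. Otherwise it exploits the setting with the best sample mean. Let $\Delta_{\min}$ be the minimum suboptimality gap and let $H_K^{(2)}=\sum_{k=1}^K k^{-2}$. Theorem 1 of [1] states that, for $c(k)=4b\ln k/\Delta_{\min}^2$ with $b=1$, the regret after $K$ steps satisfies

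$$
E[R(K)]\le|\mathcal G||\mathcal T|\,N\left(1+\frac{4b\ln K}{\Delta_{\min}^2}+2H_K^{(2)}\right). \tag{1}
$$

The delicate point is that the algorithm also updates its estimates when it exploits. The number of samples behind an estimate therefore depends on the values of those samples, and a concentration inequality for a fixed sample size does not apply directly.

### 1.1. Relation to Prior Work

The proof in [1] has three lemmas. The first shows that exploitation is correct when all estimates are within $\Delta_{\min}/2$ of their means. The second bounds the loss from inaccurate estimates by appeal to the Chernoff–Hoeffding inequality, with details omitted. The third counts explorations. An extended version appeared as [2]. Our comparison is with the proof in [1], and we have not examined the proofs in [2].

The half-gap reduction is common in analyses of forced exploration. Vakili, Liu and Zhao [3, Theorem 1] use it in a short proof for a closely related policy. Their estimates use only samples from a deterministic exploration schedule, so random sample sizes do not arise. The analysis of $\varepsilon$-greedy by Auer, Cesa-Bianchi and Fischer [4] and that of forced exploration by Qi, Guo and Zhu [5] do allow random sample sizes. However, their exploitation terms carry an inverse squared gap factor, which is absent from the last term of (1).

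The ingredients of our proof are classical. The bound on a difference of two sample means is due to Hoeffding [6]. For equal, deterministic sample sizes, such a comparison is the textbook analysis of explore-then-commit [7, Ch. 6]. Setting aside the first uses of a setting and then summing a $k^{-4}$ bound over $k^2$ pairs of sample sizes comes from the analysis of UCB1 in [4]. Drawing the rewards in advance is also standard [7, Sec. 4.6].

### 1.2. Contribution

We observe that the constant $4$ in the control function of [1] is exactly what these ingredients require. With $c(k)$ samples and $b=1$, Hoeffding's inequality bounds the probability of a one-sided half-gap error by $k^{-2}$. The same inequality bounds the probability that two sample means are *in the wrong order* by $k^{-4}$, which pays for all $k^2$ pairs of sample sizes.

Thus, dropping the half-gap lemma also removes the difficulty with random sample sizes. The proof needs no accuracy event, martingale, maximal inequality or geometric summation, and it uses no lemma of [1].

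## 2. FORMALISM, ALGORITHM AND ANALYSIS

Call $x=(t,g)\in\mathcal T\times\mathcal G$ a *context*, and let $\mathcal A$ be the set of $N$ settings. At time $k=1,2,\dots$, the device observes a context $x_k$, selects $a_k\in\mathcal A$ and receives a reward $Y_k\in[0,1]$. The contexts may be deterministic or random, and may depend on the past.

Rewards are *stationary*: given the past and $(x_k,a_k)=(x,a)$, the reward $Y_k$ has a fixed distribution $P_{x,a}$ with mean $\pi(x,a)$. This makes explicit the sampling model underlying [1]. For binary recognition outcomes, it says that an attempt succeeds with probability $\pi(x,a)$ whatever happened before.

For each context, fix an oracle setting $a^*(x)\in\arg\max_{a}\pi(x,a)$.

**Definition 1 (Regret).** The expected regret after $K$ steps is

$$
E[R(K)]=E\left[\sum_{k=1}^K\big(\pi(x_k,a^*(x_k))-Y_k\big)\right]. \tag{2}
$$

### 2.1. Device-Oriented Contextual Learning

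A *use* of the pair $(x,a)$ is a time $j$ with $(x_j,a_j)=(x,a)$. The counter $N_{x,a}(k)$ is the number of uses strictly before time $k$. The estimate $\hat Y_{x,a}(k)$ is the mean reward over those uses, or $0$ if there are none. In this notation, the algorithm of [1] is as follows.

> **Algorithm: Device-Oriented Contextual Learning [1]**
>
> **Input:** control function $c$.
>
> For $k=1,2,\dots$:
>
> 1. Observe $x=x_k$.
> 2. If $N_{x,a}(k)<c(k)$ for some $a$, select any such $a$ (*exploration*).
> 3. Otherwise, select any $a$ that maximizes $\hat Y_{x,a}(k)$ (*exploitation*).
> 4. In both cases, receive $Y_k$ and update the counter and estimate of $(x,a)$.

**Definition 2 (Suboptimality Gaps).** The gap of setting $a$ in context $x$ is $\Delta_x(a)=\pi(x,a^*(x))-\pi(x,a)$. The smallest positive gap over all pairs $(x,a)$ is denoted by $\Delta_{\min}$.

This agrees with [1] when each context has a unique best setting, and it also allows ties. We assume that some gap is positive, since otherwise the expected regret is zero.

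### 2.2. Analysis of Device-Oriented Contextual Learning

The only inequality we quote is **Hoeffding's inequality** [6, Theorem 2]. If $S$ is a sum of a fixed number of independent random variables, the $i$th of which takes values in an interval of length $\ell_i>0$, then for every $\varepsilon>0$,

$$
P\big(S-E[S]\ge\varepsilon\big)\le\exp\left(-\frac{2\varepsilon^2}{\sum_i\ell_i^2}\right). \tag{3}
$$

**Theorem 1.** *Suppose that the rewards are stationary and lie in $[0,1]$, and that the algorithm is run with $c(k)=4b\ln k/\Delta_{\min}^2$ for some $b\ge1$. Then, for every $K\ge1$,*

$$
E[R(K)]\le|\mathcal G||\mathcal T|\,(N-1)\left(\frac{4b\ln K}{\Delta_{\min}^2}+H_K^{(2)}\right). \tag{4}
$$

*In particular, (1) holds.*

*Proof:* Draw the rewards in advance. Give each pair $(x,a)$ its own independent list of i.i.d. samples from $P_{x,a}$, and let its $n$th use reveal the $n$th entry. Each step reads a fresh entry, selected without knowledge of the unread ones, so the law of the process is unchanged.

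Fix $(x,a)$ with $\Delta_x(a)>0$. Let $U_n$ be the mean of the first $n$ entries for $(x,a)$, and let $V_m$ be the mean of the first $m$ entries for $(x,a^*(x))$.

*Comparison.* Fix integers $k\ge2$ and $n,m\ge c(k)>0$. The difference $U_n-V_m$ has mean $-\Delta_x(a)$. It is a sum of independent terms, $n$ of them in intervals of length $1/n$ and $m$ in intervals of length $1/m$. By (3),

$$
P(U_n\ge V_m)\le\exp\left(-\frac{2\Delta_x(a)^2}{1/n+1/m}\right)\le e^{-\Delta_{\min}^2c(k)}\le k^{-4}. \tag{5}
$$

*Counting.* The counter of $(x,a)$ starts at zero and rises by one with each use. Hence at most $1+c(K)$ uses occur while it is at most $c(K)$.

Any other use, at a time $k\le K$, has $N_{x,a}(k)>c(K)\ge c(k)$. Then $k\ge2$ and $a$ is not eligible for exploration, so the step is an exploitation. Consequently, $n=N_{x,a}(k)$ and $m=N_{x,a^*(x)}(k)$ both lie in $[c(k),k)$, and $U_n\ge V_m$ because $a$ was selected. On every sample path, therefore,

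$$
N_{x,a}(K+1)\le1+c(K)+\sum_{k=2}^K\ \sum_{c(k)\le n,m<k}\mathbf 1\{U_n\ge V_m\}. \tag{6}
$$

The inner sum runs over a deterministic set of fewer than $k^2$ pairs. Taking expectations and using (5) gives

$$
E[N_{x,a}(K+1)]\le1+c(K)+\sum_{k=2}^Kk^{-2}=c(K)+H_K^{(2)}.
$$

Finally, $E[Y_k]=E[\pi(x_k,a_k)]$, so (2) equals $\sum_{x,a}\Delta_x(a)\,E[N_{x,a}(K+1)]$. Every gap is at most $1$, and at most $|\mathcal G||\mathcal T|(N-1)$ gaps are positive. This proves (4). ∎

**Remark (What the half-gap lemma costs).** Take $b=1$. For a fixed sample size $n\ge c(k)$, inequality (3) bounds the probability of a one-sided error of $\Delta_{\min}/2$ by $e^{-n\Delta_{\min}^2/2}\le k^{-2}$. Multiplying by the number of possible sample sizes leaves $1/k$, which is not summable. Summing the geometric series in $n$ instead leaves a factor of order $\Delta_{\min}^{-2}$. Reaching (1) by this route therefore takes a further argument, such as the maximal form of Hoeffding's inequality. The direct comparison (5) makes both the lemma and that further argument unnecessary.

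## 3. NUMERICAL RESULTS

The algorithm is unchanged, so we report no new simulations. Table 1 evaluates the two bounds for $N=6$, the number of compression levels in the experiments of [1], and an illustrative gap $\Delta_{\min}=0.2$. The improvement is modest, and most of it arises because exploring an optimal setting incurs no regret.

**Table 1.** Regret bounds divided by $|\mathcal G||\mathcal T|$ and rounded up, for $b=1$.

| Bound | $K=10^4$ | $K=10^5$ | $K=10^6$ |
|---|---|---|---|
| (1), from [1] | 5552 | 6934 | 8316 |
| (4), Theorem 1 | 4614 | 5765 | 6916 |

## 4. CONCLUSIONS

For stationary rewards in $[0,1]$ and the gap-dependent control function of [1], the regret bound for device-oriented contextual learning follows from the two inequalities (5) and (6). A suboptimal exploitation requires two sample means to be in the wrong order. Bounding that event directly accounts for the adaptively collected samples and recovers the theorem of Atan *et al.* in full, with slightly smaller constants.

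## 5. REFERENCES

[1] O. Atan, C. Tekin, M. van der Schaar, and Y. Andreopoulos, "Bandit framework for systematic learning in wireless video-based face recognition," in *Proc. IEEE ICASSP*, 2014.

[2] O. Atan, Y. Andreopoulos, C. Tekin, and M. van der Schaar, "Bandit framework for systematic learning in wireless video-based face recognition," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 1, 2015.

[3] S. Vakili, K. Liu, and Q. Zhao, "Deterministic sequencing of exploration and exploitation for multi-armed bandit problems," *IEEE J. Sel. Topics Signal Process.*, vol. 7, no. 5, 2013. arXiv:1106.6104.

[4] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[5] H. Qi, F. Guo, and L. Zhu, "Forced exploration in bandit problems," arXiv:2312.07285, 2023.

[6] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

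[7] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.
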